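# Tight Last-Iterate Bounds for the Augmented Lagrangian Method in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the augmented Lagrangian (AL) method with projected Q-ascent (PQA) produces a single near-optimal policy for a constrained Markov decision process (CMDP). Lu, Lin, Chen and Vaswani proved that $O(\varepsilon^{-6})$ gradient evaluations suffice when the inner loops grow, while their experiments use a fixed number $K$ of policy steps per multiplier update. We show that the worst-case error after $T$ multiplier updates is $1/T+1/\sqrt K$, up to powers of $\log T$, even when every inner loop is warm-started. In particular, no fixed $K$ gives a polynomial last-iterate rate. The lower bound is an explicit two-action CMDP with $\mathrm{polylog}(T)$ states. Starting from the uniform policy, the method is $O(1/T)$-optimal for almost the entire run, and then amplifies its constraint violation by a factor of nearly $T$. The matching upper bound needs no exploration assumption. For a fixed penalty, these results improve the exponent $6$ to $3$, and show that no nondecreasing schedule of inner budgets has a better anytime exponent.

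## 1 Introduction

CMDPs [1] model sequential decisions that must respect safety or resource limits. In most applications a single policy is deployed, and this policy must itself satisfy the constraints. A guarantee for the average of the training iterates is then of little use, which motivates the study of *last-iterate* convergence [6, 11, 12].

Lu et al. [11] obtain last-iterate guarantees from the classical AL method. In round $t$, their algorithm PQA-ALM takes order $t^2$ policy steps and then updates the multipliers. If the initial distribution has full support, it finds an $\varepsilon$-optimal policy with $O(\varepsilon^{-6})$ gradient evaluations. Their experiments use a constant inner budget instead, and their ablations find little sensitivity to its value.

Their analysis solves every subproblem from scratch. It is natural to expect that warm starts make long inner loops unnecessary. In convex problems, single-loop primal-dual methods have $O(1/\sqrt T)$ last-iterate rates [5, 7], and a CMDP is a linear program in its occupancy measure. We show that this expectation is false, and determine how much improvement is possible.

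**Contribution 1**: In Section 3, we construct CMDPs of size $\mathrm{polylog}(T)$ on which warm-started PQA-ALM ends with violation $\tilde\Omega(1/\sqrt K)$. With $K\le\varepsilon^{-2+\delta}$, the violation can therefore exceed $\varepsilon$ after $\exp(\varepsilon^{-\Omega(\delta)})$ rounds. This is our main result.

**Contribution 2**: In Section 4.1, we show that PQA solves the AL subproblem at rate $O(1/K)$, with constants independent of the number of states and of the initial distribution. This removes the dependence on $\min_s\rho(s)$, which [11] lists as a main limitation.

**Contribution 3**: In Section 4.2, we obtain the tight error $\tilde\Theta(1/T+1/\sqrt K)$ and the tight complexity $\tilde\Theta(\varepsilon^{-3})$.

## 2 Problem Formulation & Background

Consider a CMDP with $S$ states, $A$ actions, discount $\gamma$ and initial distribution $\rho$. The reward $r$ and the constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds $b_i$ are nonnegative. For a reward function $u$, let $V_u^\pi$ and $Q_u^\pi$ be the unnormalized discounted value functions. Write $H=1/(1-\gamma)$ and $h_i(\pi)=V^\pi_{c_i}(\rho)-b_i$.

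**Problem 1.** Maximize $V_r^\pi(\rho)$ subject to $h_i(\pi)\ge0$ for all $i\in[m]$.

Let $V^*$ be the optimal value, and define
$$\mathrm{viol}(\pi)=\max_i[-h_i(\pi)]_+,\qquad \mathrm{err}(\pi)=\max\{V^*-V_r^\pi(\rho),\ \mathrm{viol}(\pi)\}.$$
The CMDP has *Slater margin* $\zeta\in(0,1]$ if some policy has $h_i\ge\zeta$ for all $i$ simultaneously.

For a penalty $\beta>0$, the AL of [11] can be written as
$$\mathcal L^\beta(\pi,\lambda)=V_r^\pi(\rho)+\frac{\|\lambda\|^2-\|y\|^2}{2\beta},\qquad y=y(\pi,\lambda)=[\lambda-\beta h(\pi)]_+ .$$
Unmarked norms are Euclidean. PQA-ALM starts from a policy $\pi_1$ and $\lambda_1=0$. Round $t$ starts at $\pi_t$ and repeats the following step $K_t$ times, recomputing $y=y(\pi,\lambda_t)$ each time:
$$\pi(\cdot|s)\leftarrow\mathrm{Proj}_{\Delta_A}\big[\pi(\cdot|s)+\eta_t\,Q^\pi_\Gamma(s,\cdot)\big]\quad\text{for all }s,\qquad\Gamma=r+\textstyle\sum_iy_ic_i. \tag{1}$$
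The resulting policy is $\pi_{t+1}$. The round ends with the coordinatewise update
$$\lambda_{t+1}=\lambda_t-\tfrac\beta2\min\{h(\pi_{t+1}),\lambda_t/\beta\}. \tag{2}$$
All values are computed exactly, and $\lambda_t\ge0$ throughout. The cost of $T$ rounds is $N_T=\sum_{t\le T}K_t$ gradient evaluations. We call $E_t=\eta_tK_t$ the *effort* of round $t$.

## 3 Lower Bound for Warm-Started PQA-ALM

The lower bound allows any penalty. It applies to schedules fixed in advance whose effort is nearly constant near the end of the run.

**Theorem 1.** *There is an absolute constant $\ell_0$ such that the following holds for all integers $\ell\ge\ell_0$ and $T\in[e^{\ell/2},e^\ell]$, and all $\beta>0$. Put $E=E_T$ and $\zeta=\min\{1,\sqrt{E/\beta}\}$. Suppose that*

- *(S1) $T^{-1/2}\max\{1,1/\beta\}\le E_t\le E$ for all $t\le T$;*
- *(S2) $E_t\ge(1-\ell^{-2})E$ for $(1-50\ell^{-4})T\le t\le T$.*

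*Then there is a CMDP with $\ell^{21}$ states, two actions, at most $\ell$ constraints, $\gamma=0.9$, uniform $\rho$ and Slater margin $\zeta$, on which PQA-ALM started from the uniform policy satisfies*
$$\mathrm{err}(\pi_t)\le\frac1{T\sqrt{\beta E}}\quad\text{for }3\sqrt T\le t\le(1-50\ell^{-4})T,$$
*and yet*
$$\mathrm{viol}(\pi_{T+1})\ge\ell^{-25}\min\Big\{\zeta,\frac1{\sqrt{\beta E}}\Big\}.$$

*Proof Sketch:* We chain together fewer than $\ell$ blocks. Each block has one *clock* state and many *gate* states, and an open gate sends the agent to the clock. A positive $j$-th multiplier moves the policy at clock $j$ at a steady speed. While the gates are closed, the clock is rarely visited, so this motion hardly affects the constraints.

When the clock passes a threshold, visiting it becomes advantageous and the gates open. The block then overshoots constraint $j$ and violates constraint $j+1$. After rescaling, it follows the oscillator $\varphi''=-\varphi^3$. Over half a period, multiplier $j$ falls almost to zero and multiplier $j+1$ acquires almost all of its value, as in Newton's cradle.

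Clock $j+1$ is tuned to reach its threshold at this moment, and its constraint rewards are of order $\ell^4$ times larger. The next transfer is thus faster by this factor, and the violation that drives it is larger by the same factor. Each transfer changes the multiplier's size by a relative amount $O(\ell^{-2})$, so the size survives the whole chain. An intermediate value argument places round $T$ inside the last transfer. The full proof is in Appendix A. ∎

For fixed $\beta,\eta,K$, Theorem 1 rules out every bound of the form
$$\mathrm{poly}\big(S,A,m,H,1/\zeta,1/\min_s\rho(s)\big)\cdot T^{-\alpha},\qquad\alpha>0.$$
If $\beta,\eta$ are fixed and $K\le\varepsilon^{-2+\delta}$, take $\ell=\lfloor\varepsilon^{-\delta/51}\rfloor$. For small $\varepsilon$, the violation then exceeds $\varepsilon$ after $\lfloor e^\ell\rfloor$ rounds. The theorem also covers step sizes that are inversely polynomial in $S$. We have not optimized the powers of $\ell$.

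The second obstruction is elementary.

**Proposition 1.** *If $\sum_{t\le T}E_t\ge2$, there is a one-state CMDP with two actions, one constraint, $\gamma=0.9$ and Slater margin $1$ on which, from the uniform policy, $\mathrm{viol}(\pi_{T+1})=\min\{1,1/(2\beta T)\}$.*

*Proof.* For $a\in\{0,1\}$, take $r(a)=1-a$ and $c(a)=a$. Let $b=\min\{1,1/(2\beta T)\}$. Since $h\ge-b$, update (2) gives $y\le\beta bT\le1/2$ throughout. Every step therefore lowers the probability of action $1$ by at least $\eta_t/4$ until it is zero. ∎

## 4 Matching Upper Bound

### 4.1 Solving the AL Subproblem without Exploration

The inner analysis of [11] follows [17] and uses the Lipschitz constant of the map from occupancy measures to policies. We instead adapt the analysis of policy mirror descent by Xiao [16]. The additional step is to bound the variation of the pseudo-reward $\Gamma$ by the progress of the objective.

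**Theorem 2.** *Let $\lambda\ge0$ and $\eta\le\bar\eta:=1/(\beta mAH^3)$. In a feasible CMDP, $K\ge1$ steps of (1) from any policy produce a policy $\pi$ with*
$$\max_{\pi'}\mathcal L^\beta(\pi',\lambda)-\mathcal L^\beta(\pi,\lambda)\le\frac{16B}K,\qquad B=\frac{2H}\eta+H^2(1+\|\lambda\|_1).$$

### 4.2 Putting Everything Together

**Theorem 3.** *Assume Slater margin $\zeta$, step sizes $\eta_t\in[\underline\eta,\bar\eta]$, and $K_t\ge\min\{t^2,K\}$ for some $K\in[1,\infty]$. For every $\pi_1$ and every $T\ge4$,*
$$\mathrm{err}(\pi_{T+1})\le C\sqrt{\log T}\,\Big(\frac1T+\frac1{\sqrt K}\Big).$$
*Here $C$ is polynomial in $m,H,\beta,1/\beta,1/\underline\eta$ and $1/\zeta$, and does not depend on $S$ or $\rho$.*

We now compare the two bounds on a common class. Fix $\beta>0$ and $c_0\ge2$. For large $\ell$, use any constant step size $\eta\in[\ell^{-c_0},1/(2000\beta\ell)]$. Consider all CMDPs with $\gamma=0.9$, two actions, at most $\ell$ constraints and Slater margin $\min\{1,\sqrt{\eta/\beta}\}$. Let $\mathcal E(T)$ be the supremum of $\mathrm{err}(\pi_{T+1})$ over this class, starting from the uniform policy. Tildes hide powers of $\ell\asymp\log T$.

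**Corollary 1.**

*(a) If $K_t\equiv K$, then $\mathcal E(T)=\tilde\Theta(1/T+1/\sqrt K)$, uniformly over $K\ge1$ and $T\in[e^{\ell/2},e^\ell]$.*

*(b) If $K_t$ is nondecreasing and $T_0$ is an integer with $[T_0,2T_0]\subset[e^{\ell/2},e^\ell]$, then $\mathcal E(T)=\tilde\Omega(N_T^{-1/3})$ for some $T\in[T_0,2T_0]$. The schedule $K_t=t^2$ attains $\tilde O(N_T^{-1/3})$ throughout this interval.*

The upper bound never uses the warm start. In the worst case, warm starting improves on it only by logarithmic factors.

**Comparison to prior work:** The $O(\varepsilon^{-6})$ bound of [11] rests on the outer analysis of Liu et al. [10], and comes without a lower bound. In later work, Lu et al. [12] add entropy and dual regularization and use natural policy gradient steps. After one accurate initial solve, $K$ steps per round give complexity $\tilde O(\varepsilon^{-2-3/2^K})$ without a coverage assumption. Theorem 1 shows that PQA-ALM has no such guarantee for any fixed $K$ and any exponent. It does not conflict with rates whose constants depend arbitrarily on the instance, such as the linear rate in [6]. For convex programs, AL methods with accelerated inner solvers reach $\tilde O(1/\varepsilon)$ [3, 14].

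The closest negative result we know is due to Cai et al. [4]. They show that optimistic follow-the-regularized-leader can have a large duality gap very late in a matrix game, because it retains old gradients. Projected Euclidean updates escape their construction. Our example uses projected Euclidean updates, and the delay comes from the MDP's transitions. Li et al. [9] prove exponential lower bounds for unconstrained softmax policy gradient, which stalls on plateaus. In our example, each subproblem is easy by Theorem 2. The idea of a cascade of delayed and increasingly fast energy transfers comes from Tao's averaged Navier–Stokes construction [15].

## 5 Conclusion

Up to logarithms, PQA-ALM with a fixed penalty and a constant budget needs $1/\varepsilon$ rounds of $1/\varepsilon^2$ policy steps, and this many suffice. No nondecreasing schedule has a better anytime exponent. Theorem 1 concerns a prescribed stopping round and allows the number of constraints to grow logarithmically in $T$. The exponent $3$ is not claimed for penalties that grow with $1/\varepsilon$, for adaptive stopping, or for budgets that rise sharply just before a known horizon. The rate for a single constraint remains open.

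# Supplementary material

## A Proof of Theorem 1

In this appendix, all implied constants are absolute and $\ell$ is sufficiently large. For the analysis, extend the schedule past round $T$ by repeating $(\eta_T,K_T)$.

### A.1 The Reference Oscillator

Let $\varphi''=-\varphi^3$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Then $\varphi'^2+\varphi^4/2=1$. The function rises to $2^{1/4}$ and first returns to zero at
$$\tau=2^{5/4}\int_0^1(1-x^4)^{-1/2}\,dx\in(2,3.8),$$
where $\varphi'(\tau)=-1$ and $\varphi''(\tau)=0$.

For $\alpha>0$, put $U(s)=\sqrt\alpha\,\varphi(\sqrt\alpha s)$ and
$$X_\alpha=(U,W,P,\tilde P)=\Big(U,\ \frac{U^2}2,\ \frac{\alpha+U'}2,\ \frac{\alpha-U'}2\Big).$$
Then $W,P,\tilde P\ge0$, $X_\alpha(0)=(0,0,\alpha,0)$, and
$$U'=P-\tilde P,\qquad W'=(P-\tilde P)U,\qquad P'=-WU,\qquad\tilde P'=WU. \tag{3}$$
If $|\alpha-1|\le1/\ell$, then $\|X_\alpha(s)\|_\infty\le5/4$ for all $s$.

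### A.2 The CMDP

Set $\gamma=0.9$, $M=\ell^4$, $S=\ell M^5$, $\xi=\ell^{-2}$ and $R=\lceil40T/M\rceil$. Define
$$\bar\lambda=\frac{\gamma}{M^2}\sqrt{\frac\beta{\ell E}},\qquad\sigma=\frac{2\bar\lambda}{\beta T},\qquad\Delta_j=\frac M{8T}\Big(\frac M{2\tau}\Big)^{j-1},\qquad\kappa_j=\frac{2\Delta_j}{EM\bar\lambda}.$$
Let $n$ be the largest integer with $\Delta_n\le\bar\Delta:=M^{-2}\min\{1,\zeta\sqrt{\beta E}\}$. By (S1), $\bar\Delta\ge M^{-2}T^{-1/2}$. Also $\kappa_j=2M\sqrt\ell\,\Delta_j/(\gamma\sqrt{\beta E})$ and $\sigma/\kappa_1=8\gamma^2M/S$. Hence
$$3\le n=O(\ell/\log\ell),\qquad\sigma\le\kappa_1\le\dots\le\kappa_n\le\zeta/20,\qquad\zeta\bar\lambda\le M^{-2}. \tag{4}$$

**States and transitions.** The actions are $0$ and $1$, and $\rho$ is uniform.

- Each block $j\in[n]$ has one clock and $M^5$ gates.
- There is one absorbing sink. The remaining states, at least $S/2$ in number, are absorbing *reserve* states.
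- At a gate of block $j$, action $0$ leads to the sink and action $1$ leads to clock $j$.
- At a clock, both actions lead to a fixed reserve state.

**Rewards and constraints.** Put $\theta_j=3/4$ for $j\ge2$. The threshold $\theta_1\in(1/2,3/4]$ is chosen later. Let $\chi(s,a)$ indicate that $s$ is a reserve state and $a=1$. Let $f_j(s,a)=\kappa_j(a-\theta_j)$ at clock $j$ and zero elsewhere, and let $f_0=0$. For $j\in[n]$, define
$$r=1-\chi,\qquad c_j=\tfrac12+f_j-f_{j-1}+\tfrac\zeta4\chi,\qquad b_j=5+\tfrac{\kappa_j}S\big(\tfrac12-\theta_j\big)+\sigma\mathbf 1[j=1].$$
By (4), $c_j\in[0,1]$ and $b_j\ge0$.

By symmetry, the relevant part of an iterate consists of the probabilities $x_j$, $g_j$ and $o$ of action $1$ at clock $j$, at the gates of block $j$, and at the reserves. Put $z_0=\sigma$ and
$$z_j=V^\pi_{f_j}(\rho)=\tfrac{\kappa_j}S(1+\gamma M^5g_j)(x_j-\theta_j).$$
Then
$$h_j=z_j-\tfrac{\kappa_j}S\big(\tfrac12-\theta_j\big)-z_{j-1}+\tfrac\zeta4V^\pi_\chi(\rho)\ \ge\ \tfrac54\zeta o-\tfrac3{20}\zeta, \tag{5}$$
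because $V_\chi^\pi(\rho)\ge5o$ and each of the other three terms is at most $\kappa_n$ in absolute value. Taking $o=1$ gives Slater margin $\zeta$.

**Dynamics.** Put $y_{n+1}=0$ and $\nu=1-\zeta\|y\|_1/4$. With two actions, step (1) adds $\frac{\eta_t}2(Q(s,1)-Q(s,0))$ to the probability of action $1$ and clips the result to $[0,1]$. These $Q$-differences are
$$\begin{aligned}
\text{reserve:}&\quad-\nu,\\
\text{clock }j:&\quad\kappa_j(y_j-y_{j+1}),\\
\text{gate of block }j:&\quad\gamma\kappa_j(y_j-y_{j+1})(x_j-\theta_j)-8.1\,\nu o.
\end{aligned} \tag{6}$$

Introduce the rescaled variables
$$u_j=M(x_j-\theta_j),\quad w_j=\frac{M^2g_j}\gamma,\quad p_j=\frac{\lambda[j]}{\bar\lambda},\quad q_j=\frac{y_j}{\bar\lambda},\quad F_j=\frac{\beta h_j}{2\bar\lambda}.$$
The definition of $y$ and update (2) become
$$q_j=[p_j-2F_j]_+,\qquad p_j\leftarrow\max\{p_j-F_j,\ p_j/2\}. \tag{7}$$
If all $q_j\le3$, then $\nu\ge1/2$ by (4).

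Suppose $o=0$, and put $\iota=\gamma^{-2}M^{-3}$. Since $\bar\lambda^2=\gamma^2\beta M/(SE)$, equation (5) becomes
$$F_j=\Delta_j\big(w_ju_j+\iota M(x_j-\tfrac12)\big)-\Delta_{j-1}(w_{j-1}+\iota)u_{j-1}, \tag{8}$$
where for $j=1$ the subtracted term is $1/T$. A policy step becomes
$$u_j\leftarrow u_j+\tfrac{\eta_t}E\Delta_j(q_j-q_{j+1}),\qquad w_j\leftarrow\big[w_j+\tfrac{\eta_t}E\Delta_j(q_j-q_{j+1})u_j\big]_+. \tag{9}$$
No other clipping occurs in the regions defined next.

For $0\le j<n$, let $\mathcal B_j$ be the set of policy–multiplier pairs satisfying:

- (a) $o=0$; $|u_i|,w_i\le2$ for $i\le j$; and $p_i\le2$ for $i\le j+1$.
- (b) $w_{j+1}=0$ and $1/2\le x_{j+1}\le\theta_{j+1}$.
- (c) $w_i=p_i=0$ and $x_i=1/2$ for $i\ge j+2$.

Let $t_j$ be the first round that starts with $u_j\ge-1/M$.

### A.3 The Quiet Phase

**Lemma 1.** *There are $1/2<\theta^-<\theta^+<3/4$ such that, for every $\theta_1\in[\theta^-,\theta^+]$:*

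- *$t_1\in[T-R,T+R]$, and $t_1=T\pm R$ when $\theta_1=\theta^\pm$;*
- *the run lies in $\mathcal B_0$ from round $\lceil3\sqrt T\rceil$ up to the start of round $t_1$;*
- *round $t_1$ starts with $p_1=1+O(1/M)$.*

*Proof.* While $\lambda=y=0$, the clocks do not move, and (6) gives
$$o\leftarrow[o-\eta_t/2]_+,\qquad g_j\leftarrow[g_j-8.1\,o\,\eta_t/2]_+.$$
These updates preserve $g_j\le[2o-1/2]_+$, which holds initially. Thus $o>1/4$ as long as $g_j>0$. By (5), all $h_j$ are then positive, so $\lambda=y=0$ persists until the gates close. They all close at the same step.

After that, consider rounds $t\le T+R$, for as long as $x_1\le\theta_1$. The following facts hold together, by induction over the updates.

- For $j\ge2$ we have $z_{j-1}\le0$ and hence $h_j\ge0$. So $p_j=q_j=0$ and $x_j=1/2$.
- The probability $x_1$ is nondecreasing, so $F_1\ge-1/T$. Hence $p_1\le(t-1)/T$ and $q_1\le(t+1)/T\le2$ during round $t$.
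- By (6), all gates stay closed, and $o$ falls by at least $\eta_t/4$ per step until it is zero.

By (S1), $o=0$ from round $\lceil3\sqrt T\rceil$ onward. From then on, (8) gives $F_1=-(1+O(1/M))/T$. Thus $x_1$ strictly increases, and $p_1=t/T+O(1/M)$.

The trajectory described so far does not depend on $\theta_1$, which cancels from $h_1$ when $g_1=0$. Moreover,
$$x_1-\frac12\le\frac{\Delta_1}M(T+R)\frac{T+R+1}T<\frac16.$$
Let $\hat x(t)$ be the value of $x_1$ at the start of round $t$ when $\theta_1=3/4$, and set $\theta^\pm=\hat x(T\pm R)+M^{-2}$. One round raises $u_1$ by at most $2\Delta_1\le1/M$. So $x_1\le\theta_1$ does hold up to the start of round $t_1$, and all claims follow. ∎

### A.4 One Transfer

**Lemma 2.** *Let $1\le j<n$. Suppose round $t_j\ge T-R$ starts in $\mathcal B_{j-1}$, with $p_j=\alpha$ and $|\alpha-1|\le1/\ell$. Suppose that clock $j+1$ has not yet moved, and that $|u_i|,w_i,p_i\le7/4$ for $i<j$. Then:*

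1. *The run stays in $\mathcal B_j$ up to the start of round $t_{j+1}$, and $(t_{j+1}-t_j)\Delta_j=\tau+O(1/\ell)\le4$.*
2. *Each round $t_j+k\le t_{j+1}$ starts with $(u_j,w_j,p_j,p_{j+1})=X_\alpha(k\Delta_j)+O(\xi)$.*
3. *Round $t_{j+1}$ starts with $p_{j+1}=\alpha+O(\xi)$.*
4. *For $i<j$, the variables $u_i,w_i,p_i$ move by $O(\Delta_i/\Delta_j)$ during these rounds.*

*Proof.* Write $\Delta=\Delta_j\le M^{-2}$. At the start $u_j\in[-1/M,0]$, so the run is in $\mathcal B_j$. Follow it until round $t_{j+1}$ starts, $\lfloor4/\Delta\rfloor$ rounds have passed, or an update leaves $\mathcal B_j$, whichever happens first. Every update in this period starts in $\mathcal B_j$.

*Estimates inside $\mathcal B_j$.* Consecutive $\Delta_i$ have ratio $\Theta(M)$, and $1/T=8\Delta_1/M$. So (8) gives
$$F_j=\Delta\big(w_ju_j+O(1/M)\big),\qquad F_{j+1}=-\Delta\big(w_ju_j+O(1/M)\big). \tag{10}$$
It also gives $F_i=O(\Delta_i)$ for $i<j$. For $i\ge j+2$ it gives $F_i\ge0$, because $u_{i-1}\le0$. By (7), $q_i=p_i+O(\Delta)\le3$ for $i\le j+1$, and $q_i=0$ for $i\ge j+2$.

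Consequently, $o=0$ and condition (c) are preserved. Since $q_{j+1}\ge0\ge u_{j+1}$, the gates of block $j+1$ stay closed. Every round before $t_{j+1}$ starts with $u_{j+1}<-1/M$ and raises it by at most $3\Delta_{j+1}\le1/M$. Hence (b) is preserved.

For $i<j$, the variables $u_i,w_i,p_i$ move by $O(\Delta_i)$ per round. Their total movement is $O(\Delta_i/\Delta)=O(1/M)$, so they stay below $2$ in absolute value.

*Tracking the oscillator.* Let $(u,w,p,\tilde p)$ denote $(u_j,w_j,p_j,p_{j+1})$ at the start of a round. These variables move by $O(\Delta)$ within the round, and $E_t/E=1+O(\xi)$ by (S2). The map $w\mapsto[w+c]_+$ is nonexpansive, and its $K$-fold iterate on $w\ge0$ is $[w+Kc]_+$. Thus (7), (9) and (10) show that the next round starts with
$$\begin{aligned}
u^+&=u+\Delta(p-\tilde p)+O(\xi\Delta),\\
w^+&=[w+\Delta(p-\tilde p)u]_++O(\xi\Delta),\\
p^+&=\max\{p-\Delta wu+O(\xi\Delta),\ p/2\},\\
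\tilde p^+&=\max\{\tilde p+\Delta wu+O(\xi\Delta),\ \tilde p/2\}.
\end{aligned} \tag{11}$$

Let $e_k$ be the maximum of $\xi$ and the sup-norm distance between this vector at round $t_j+k$ and $X_\alpha(k\Delta)$. Then $e_0=\xi$. We claim that $e_{k+1}\le(1+O(\Delta))e_k$.

The samples of $X_\alpha$ satisfy the Euler scheme for (3) up to $O(\Delta^2)$, and the vector field is Lipschitz on bounded sets. This proves the claim if the positive part and the second branches in (11) are ignored. Taking the positive part cannot increase the error, since $W\ge0$. The second branch can only raise $p^+$. With $P^+=P((k+1)\Delta)\ge0$, it satisfies
$$p/2-P^+\le(p-P^+)/2\le(e_k+O(\Delta))/2\le e_k.$$
The same argument applies to $\tilde p$, which proves the claim.

Therefore $e_k=O(\xi)$ for $k\Delta\le4$. As $\|X_\alpha\|_\infty\le5/4$, condition (a) is also preserved. So no update in the period leaves $\mathcal B_j$.

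*Timing.* By (9), one round raises $x_{j+1}$ by $\frac\Delta{2\tau}(\tilde p+O(\xi))$. At time $s=k\Delta$, we thus have
$$x_{j+1}=\frac12+\frac{\alpha s-U(s)}{4\tau}+O(\xi)=\frac12+\frac{\psi(s)}{4\tau}+O(1/\ell),\qquad\psi(s):=s-\varphi(s).$$
The function $\psi$ is strictly increasing, with $\psi(\tau)=\tau$ and $\psi'(\tau)=2$. Since $x_{j+1}\le3/4$, the period ends before $s=3.9$. It must therefore end at round $t_{j+1}$.

At that moment $x_{j+1}\in[3/4-M^{-2},3/4]$, which forces $s=\tau+O(1/\ell)$. Finally, $\varphi'(\tau)=-1$ and $\varphi''(\tau)=0$ give
$$\tilde P(s)=\tfrac\alpha2\big(1-\varphi'(\sqrt\alpha s)\big)=\alpha+O(\ell^{-2}).$$
This proves all four statements. ∎

### A.5 Completing the Proof

Fix $\theta_1\in[\theta^-,\theta^+]$. Starting from Lemma 1, apply Lemma 2 for $j=1,\dots,n-1$. Its hypotheses persist for three reasons.

- By part 1, round $t_{j+1}$ starts in $\mathcal B_j$, and the later clocks have not moved.
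- By part 3, round $t_j$ starts with $|p_j-1|=O(n\xi)$. This is at most $1/\ell$ because $n=O(\ell/\log\ell)$.
- By part 2, $|u_i|,w_i,p_i\le3/2$ at round $t_{i+1}$. By part 4, their later movement is at most $\sum_{j>i}O(\Delta_i/\Delta_j)=O(1/M)$.

In particular, $t_n-t_1\le\sum_j4/\Delta_j\le5/\Delta_1\le R$.

Let $\Phi(\theta_1)$ be the maximum of $u_{n-1}$ over the starts of rounds $1,\dots,T+1$. The CMDP data and all updates are continuous, so $\Phi$ is continuous. At $\theta^+$, no transfer has begun by round $T+1$, so $\Phi=-M/4$. At $\theta^-$ we have $t_n\le T$, and Lemma 2 gives $\Phi\ge1$. Choose $\theta_1$ with $\Phi(\theta_1)=1/2$.

Up to the start of round $t_{n-1}$ we have $u_{n-1}\le0$. Afterwards, while $U$ first rises from $0$ to $1$,
$$p_{n-1}-p_n=\sqrt{\alpha^2-U^4/2}+O(\xi)\ge1/2.$$
By (11), $u_{n-1}$ strictly increases from round to round until it exceeds $3/4$. Since $\Phi=1/2$, round $T+1$ starts within this rising phase, with $u_{n-1}=1/2$. Lemma 2 then gives $w_{n-1}=1/8+O(\xi)$.

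The maximality of $n$ implies $\Delta_{n-1}\ge\bar\Delta/M^2$. By (10),
$$-h_n(\pi_{T+1})=\frac{2\bar\lambda}\beta\,\Delta_{n-1}\Big(\frac1{16}+O(\xi)\Big)\ge\frac{\min\{\zeta,(\beta E)^{-1/2}\}}{10\,M^6\sqrt\ell}.$$
This is the claimed violation, since $M^6=\ell^{24}$.

For $3\sqrt T\le t\le T-R$, the run is in $\mathcal B_0$. There the reward is maximal and the violation is at most $\sigma\le1/(T\sqrt{\beta E})$. This proves the first claim of the theorem. ∎

## B Proofs for the Upper Bound

### B.1 Proof of Theorem 2

Let $d^\pi_\mu$ be the normalized discounted state distribution started from $\mu$. We use the performance difference identity [8]:
$$V_u^{\pi'}(\mu)-V_u^\pi(\mu)=H\,\mathbb E_{s\sim d_\mu^{\pi'}}\langle Q_u^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle.$$
Let $\pi_k,y_k,\Gamma_k,Q_k$ be the quantities at inner step $k$, and let $\delta_k$ be the subproblem gap. The projection in (1) gives, at each state,
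$$I_k:=\langle Q_k,\pi_{k+1}-\pi_k\rangle\ge\|\pi_{k+1}-\pi_k\|^2/\eta.$$

Put $J_k=V_{\Gamma_k}^{\pi_{k+1}}(\rho)-V_{\Gamma_k}^{\pi_k}(\rho)=H\,\mathbb E_{d_\rho^{\pi_{k+1}}}I_k$. Applying the identity to each $c_i$, followed by the Cauchy–Schwarz and Jensen inequalities, yields
$$\|h(\pi_{k+1})-h(\pi_k)\|^2\le mAH^3\eta J_k\le J_k/\beta.$$
The penalty term of $\mathcal L^\beta$ is concave and $\beta$-smooth as a function of $h$, with gradient $y$. Hence
$$\delta_k-\delta_{k+1}\ge J_k/2\ge0,\qquad\|y_{k+1}-y_k\|_1^2\le2m\beta(\delta_k-\delta_{k+1}). \tag{12}$$

Let $\pi^\circ$ solve the subproblem. Put $d^\circ=d_\rho^{\pi^\circ}$ and $D_k=\mathbb E_{d^\circ}\|\pi^\circ-\pi_k\|^2\le2$. Concavity and the three-point inequality for projections give
$$\delta_k\le V_{\Gamma_k}^{\pi^\circ}(\rho)-V_{\Gamma_k}^{\pi_k}(\rho)\le\frac H{2\eta}(D_k-D_{k+1})+H\,\mathbb E_{d^\circ}I_k. \tag{13}$$

Feasibility implies $b_i\le H$, so $\|y_k\|_1\le Y:=\|\lambda\|_1+\beta mH$. Thus $Z_k:=V_{\Gamma_k}^{\pi_k}(d^\circ)$ lies in $[0,H(1+Y)]$. Since $I_k\ge0$ and $d^\pi_\mu\ge\mu/H$,
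$$\mathbb E_{d^\circ}I_k\le V_{\Gamma_k}^{\pi_{k+1}}(d^\circ)-Z_k\le Z_{k+1}-Z_k+H\|y_{k+1}-y_k\|_1.$$

Sum (13) over steps $k,\dots,2k-1$. Using (12), Cauchy–Schwarz and $m\beta H^3\le1/\eta$, we obtain
$$k\delta_{2k}\le H/\eta+H^2(1+Y)+H^2\sqrt{2m\beta k\delta_k}\le B+\sqrt{Bk\delta_k}.$$
So $a_k=k\delta_k/B$ satisfies $a_{2k}\le2+2\sqrt{a_k}$. The first inequality in (13) gives $a_1\le1$. By induction, $a_k\le8$ whenever $k$ is a power of two. Monotonicity of $\delta_k$ gives $\delta_K\le16B/K$. ∎

### B.2 Proof of Theorem 3

We use a discrete form of a standard regularizing estimate for gradient flows [2], and include its proof.

**Lemma 3.** *Let $\Psi$ be convex and differentiable, and let $\mathsf P=\mathrm{prox}_{\omega\Psi}$. For all $x,z$ and $k\ge1$,*
$$\|\nabla\Psi(\mathsf P^kx)\|^2\le\|\nabla\Psi(z)\|^2+\frac{\|x-z\|^2}{(\omega k)^2}.$$

*Proof.* Put $x_i=\mathsf P^ix$ and $G_i=\|\nabla\Psi(x_i)\|=\|x_i-x_{i-1}\|/\omega$ for $i\ge1$. Since $\mathsf P$ is nonexpansive, $G_i$ is nonincreasing. Convexity gives $\Psi(x_i)-\Psi(x_k)\ge\omega(k-i)G_k^2$ and
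$$\|x_{i-1}-z\|^2-\|x_i-z\|^2\ge2\omega(\Psi(x_i)-\Psi(z))+\omega^2G_k^2.$$
Summing over $1\le i\le k$ yields
$$\|x-z\|^2-\|x_k-z\|^2\ge2\omega k(\Psi(x_k)-\Psi(z))+(\omega k)^2G_k^2.$$
By convexity and Young's inequality, the first term on the right is at least $-(\omega k)^2\|\nabla\Psi(z)\|^2-\|x_k-z\|^2$. ∎

Below, $C$ denotes varying polynomials in the parameters listed in Theorem 3.

*The dual.* Let $\mathcal D(\lambda)=\max_\pi\mathcal L^\beta(\pi,\lambda)$. We have
$$\mathcal L^\beta(\pi,\lambda)=V_r^\pi(\rho)+\min_{y\ge0}\Big\{\langle y,h(\pi)\rangle+\frac{\|y-\lambda\|^2}{2\beta}\Big\}.$$
By the minimax theorem over occupancy measures, $\mathcal D$ is the Moreau envelope, with parameter $\beta$, of the ordinary dual function on $\mathbb R^m_+$ [13]. It is therefore convex and $1/\beta$-smooth, with minimum $V^*$. Slater's condition gives a minimizer with $\|\lambda^*\|_1\le H/\zeta$. It also gives $\mathcal D(\lambda)\ge\zeta\|\lambda\|_1-\beta m\zeta^2/2$ for $\lambda\ge0$.

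Let $v_t=\min\{h(\pi_{t+1}),\lambda_t/\beta\}$, so that $\lambda_{t+1}=\lambda_t-\beta v_t/2$. By Theorem 2, round $t$ ends with a subproblem gap $\epsilon_t\le C_1(1+\|\lambda_t\|_1)/K_t$, where $C_1$ is polynomial. Expanding the AL gives
$$V_r^{\pi_{t+1}}(\rho)+\langle\lambda_t,v_t\rangle-\tfrac\beta2\|v_t\|^2=\mathcal D(\lambda_t)-\epsilon_t. \tag{14}$$

The function $\mathcal L^\beta(\pi_{t+1},\cdot)$ is convex, with gradient $v_t$ at $\lambda_t$. Hence $\mathcal D(\lambda)\ge\mathcal D(\lambda_t)-\epsilon_t+\langle v_t,\lambda-\lambda_t\rangle$ for all $\lambda$. Comparing this with the smoothness upper bound at $\lambda=\lambda_t+\beta(v_t-\nabla\mathcal D(\lambda_t))$ gives
$$\|v_t-\nabla\mathcal D(\lambda_t)\|^2\le2\epsilon_t/\beta. \tag{15}$$

*Bounded multipliers.* Put $K_0=2C_1/\zeta$. If $K\le K_0$, the theorem follows from $\mathrm{err}\le H$. Otherwise $K_t\ge K_0$ for all $t\ge\sqrt{K_0}$. For these rounds, (14) gives
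$$\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2-\beta\big(\mathcal D(\lambda_t)-\epsilon_t-H\big)\le\|\lambda_t\|^2-\beta\big(\tfrac\zeta2\|\lambda_t\|_1-C\big).$$
In any round, each coordinate increases by at most $\beta H/2$. Together these facts imply $\|\lambda_t\|\le C$ for all $t$. Consequently,
$$\delta:=\max_{T/2\le t\le T}\sqrt{2\epsilon_t/\beta}\le C\big(1/T+1/\sqrt K\big).$$

*The last residual.* Put $\omega=\beta/2$, and let $\Psi$ be the Moreau envelope of the ordinary dual with parameter $\omega$. Then $\mathcal D$ is the envelope of $\Psi$ with parameter $\omega$. Hence
$$\mathsf P\lambda=\lambda-\omega\nabla\mathcal D(\lambda),\qquad\nabla\mathcal D(\lambda)=\nabla\Psi(\mathsf P\lambda).$$
By (15), $\|\lambda_{t+1}-\mathsf P\lambda_t\|\le\omega\delta$ for $T/2\le t\le T$.

Let $J$ be the largest integer with $2^{J+1}\le T/2$. For $0\le i\le J$, define $z_i=\mathsf P^{2^i}\lambda_{T+1-2^{i+1}}$. Nonexpansiveness gives $\|z_i-\lambda_{T+1-2^i}\|\le2^i\omega\delta$. Applying Lemma 3 with comparators $\lambda^*$, $z_i$ and $z_0$, respectively, we get
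$$\begin{aligned}
\|\nabla\Psi(z_J)\|&\le C/T,\\
\|\nabla\Psi(z_{i-1})\|^2&\le\|\nabla\Psi(z_i)\|^2+4\delta^2,\\
\|\nabla\mathcal D(\lambda_T)\|^2&\le\|\nabla\Psi(z_0)\|^2+\delta^2.
\end{aligned}$$
With (15), this gives $\|v_T\|\le C\sqrt{\log T}\,(1/T+1/\sqrt K)$.

Since $v_T\le h(\pi_{T+1})$, the violation is at most $\|v_T\|$. By (14) and $\mathcal D\ge V^*$, the reward gap is at most $\epsilon_T+\|\lambda_T\|\|v_T\|$. ∎

## C Proof of Corollary 1

On the given class, $\eta\le\bar\eta$ and the constant in Theorem 3 is $\ell^{O(1)}$. This gives both upper bounds.

For the lower bounds, (S1) holds for every nondecreasing schedule, because $E_t\ge\ell^{-c_0}$ and $T\ge e^{\ell/2}$. Since $\beta\eta\le1$, Theorem 1 gives $\mathcal E(T)=\tilde\Omega(K_T^{-1/2})$ whenever (S2) holds. Proposition 1 gives $\mathcal E(T)=\Omega(1/T)$. Constant budgets satisfy (S2), which proves (a).

For (b), first suppose $K_{2T_0}\ge(2T_0)^3$. Then $T=2T_0$ has $N_T\ge T^3$, and Proposition 1 suffices.

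Otherwise, put $L=\lceil100T_0/\ell^4\rceil$. The interval $[T_0,2T_0]$ contains at least $\ell^4/200$ consecutive intervals of length $L$. Across all of them, $K_t$ grows by a factor of at most $e^{3\ell}$. So one of them, say $[T-L,T]$, has $K_T/K_{T-L}\le e^{600/\ell^3}$.

For this $T$, condition (S2) holds and $N_T\ge LK_T/2\ge TK_T/\ell^4$. Therefore
$$\mathcal E(T)=\tilde\Omega\big(\max\{K_T^{-1/2},T^{-1}\}\big)=\tilde\Omega\big((TK_T)^{-1/3}\big)=\tilde\Omega\big(N_T^{-1/3}\big).\qquad∎$$
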